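\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill\rule{1.2mm}{2.8mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\qb}{\bar q}
\newcommand{\wb}{\bar w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Capacity and the Delay Exponent in Heterogeneous Wireless Networks with Coupled Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a heterogeneous wireless network (HetNet) is known to be given by a continuous linear program (LP) when a mobile's rate depends only on its location and on which base stations are on. At load $1-\eps$ the delay is then of order $1/\eps$. In this paper a rate may also depend on which other mobiles are being served, as it does under beamforming. We assume Poisson arrivals of static mobiles, known traffic statistics, boundedly many simultaneous transmissions, rates and file sizes bounded above and below, and that removing a mobile never harms the others. For every such network, an LP with density constraints determines both the capacity and the exponent with which the optimal $(1-\eps)$-quantile of delay diverges. The exponent is $\max\{1,\gamma\}$, where $\gamma$ measures the convergence of the LP, and knowledge of future arrivals does not improve it. We compute $\gamma$ for linear beamforming with isotropic channel directions, per-beam power limits and interference treated as noise. If a macro and $L\ge1$ picos are heard by all mobiles, and each forms one beam with two or more antennas, then interference costs no capacity. The optimal mean delay, however, is $\eps^{-(L+1)}$ up to a factor $O(\log^3(1/\eps))$. For a single station with $m$ beams, $m\ge2$, the exponent is $m/2$.
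\end{abstract}

\section{Introduction}

HetNets add low power pico cells to the area covered by a macro cell, so that several mobiles can be served at once. The gain is limited by interference. It is usually managed by silencing the macro during Almost Blank Subframes (ABS) and by moving mobiles between cells.

Hanly, Liu and Whiting \cite{HLW} defined the capacity of such a network as the largest rate of file requests, arriving over a continuum of locations, that can be served with finite delay. They showed that it is given by a continuous LP, also when individual picos can be switched off; see \cite{BBP} for an earlier model of this kind. At a fraction $1-\eps$ of capacity their schedule has mean delay of order $1/\eps$. This familiar law is what makes capacity a useful number for planning, since a modest margin gives a modest delay.

In \cite{HLW} the rate of a mobile depends on the rest of the network only through the on/off state of the base stations (BSs). With antenna arrays it also depends on \emph{which} other mobiles are being served, because their channels determine where the interfering beams point. The same is true on the uplink. A scheduler can then gain by holding a mobile until suitable partners arrive. The basic questions are what the capacity is for such coupled rates, and how much delay it takes to approach it.

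We answer both questions for general bounded rates, under the assumptions of Section~\ref{sec_model}. No continuity or geometry is required. We introduce an LP with a parameter $N$, the number of arrivals among which partners may be sought. Suppose that $N\approx\delta^{-\gamma}$ is needed to bring its value within $\delta$ of its limit. Then the limit gives the capacity, and the optimal $(1-\eps)$-quantile of delay has exponent exactly $\max\{1,\gamma\}$. For linear beamforming with isotropic static channels we find $\gamma$ explicitly and show that it also governs the mean delay. For example, take the macro and three picos of \cite{HLW}, let every mobile hear all four, and give each station two antennas and one beam. The capacity becomes that of a network with no interference at all, but every scheduler has mean delay at least of order $\eps^{-4}$.

Several lines of earlier work are related. Heavy traffic theory for networks with finitely many classes gives delays of order $1/\eps$ \cite{Stolyar,Xie}, and finite hypergraph matching is treated in \cite{Mathieu}. That a large pool of users allows interference to be avoided by selection is the idea of opportunistic nulling \cite{VTL} and semi-orthogonal user selection \cite{YG}. Delay under zero forcing and under ergodic alignment is studied in \cite{HL,KWG}. These four works have permanent users with fading channels, whereas here each mobile has one channel and must be served on it. The closest results are on dynamic matching. Anderson et al.\ \cite{AAGK} find waiting time exponents for two- and three-way exchanges with independent compatibilities. Kanoria \cite{Kanoria,Kanoria26} studies the matching of pairs at a cost given by distance, and shows in \cite{Kanoria} that a hierarchy of spatial scales nearly attains the nearest-neighbour bound. These results do not cover groups with a general dependence on continuous types.

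We borrow the idea of a hierarchy from \cite{Kanoria}, with solutions of the LP in place of nested cubes. Our density constraints are a form of the spread condition used for thresholds of random structures \cite{FKNP}. For pairs they are those of capacity constrained optimal transport \cite{KM}. The converse is a first moment argument, and the main work is to build a causal schedule that matches it.

Section~\ref{sec_model} gives the model and the LP. Section~\ref{sec_results} constructs the schedule, proves the converse and identifies the exponent. Section~\ref{sec_smooth} shows that the exponent is still $1$ when rates are smooth functions of planar locations alone. Section~\ref{sec_beam} treats beamforming, Section~\ref{sec_num} evaluates some examples, and Section~\ref{sec_conc} concludes.

\section{Model and Preliminaries}
\label{sec_model}

\subsection{Model}

Mobiles arrive at an initially empty network as a Poisson process of rate $\lambda$. Each has one file to transfer and a \emph{type} $x$ in a standard Borel space $S$. The type records the mobile's location, channels and file size. Types are independent with law $\eta$, are observed on arrival, and do not change. We measure rates in files per unit time, so a mobile leaves when it has received service $1$.

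A \emph{configuration} $e=(x_1,\dots,x_k;r_1,\dots,r_k)$, with $1\le k\le K$, describes $k$ members of types $x_i$ being served together at rates $r_i$. The physical layer is a Borel set $\cE$ of admissible configurations. Association, blanking, power control and beamforming are all part of the description of $\cE$. Throughout we assume the following.
\begin{itemize}
\item[(A1)] All rates satisfy $1\le r_i\le R$.
\item[(A2)] $\cE$ is closed under permuting members and under deleting members.
\item[(A3)] Every mobile can be served alone: $(x;1)\in\cE$ for all $x$.
\end{itemize}
Assumption (A1) holds in suitable time units if usable bit rates and file sizes are bounded above and away from zero. It implies that no mobile is in service for more than one unit of time. We put $\kappa=1/(KR)$.

At each instant a \emph{schedule} either idles or serves distinct mobiles that are present, using an admissible configuration. Its choices are measurable and may be randomized. It is \emph{causal} if they depend only on the past and on $\lambda,\eta,\cE$.

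\begin{definition}
The \emph{late fraction} of a schedule at threshold $w$ is
\[
\Lambda(w)=\limsup_{t\to\infty}\frac1{\lambda t}\,\E\,\#\{\text{arrivals in $[0,t]$ with sojourn time}>w\}.
\]
Its \emph{mean delay} is defined in the same way, with the count replaced by the sum of the sojourn times. The schedule is \emph{stable} if its mean delay is finite.
\end{definition}

Note that the mean delay is at least $w\Lambda(w)$ for every $w$.

\subsection{A Continuous Linear Program}

A finite measure $\nu$ on $\cE$ specifies how much time is spent on each configuration per arrival. Write $|\nu|$ for its mass, and define a measure $\nu^{[j]}$ on $S^j$ by
\[
\int h\,d\nu^{[j]}=\int\sum_{i_1,\dots,i_j\ \mathrm{distinct}}h(x_{i_1},\dots,x_{i_j})\,\nu(de).
\]
Let $\cM$ be the convex cone of those $\nu$ for which each $\nu^{[j]}$ has a bounded density with respect to $\eta^{\otimes j}$. For $\nu\in\cM$, the \emph{service density} $b_\nu$ is defined by $\int h\,b_\nu\,d\eta=\int\sum_i r_ih(x_i)\,\nu(de)$. The LP is
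\begin{align}
\tau(N)=\inf_{\mu\in\cM}\quad&|\mu|\nonumber\\
\text{subject to}\quad&b_\mu=1,\label{eq_demand}\\
&\mu^{[j]}\le N^{j-1}\eta^{\otimes j},\qquad j=2,\dots,K.\label{eq_window}
\end{align}
We call $\mu\in\cM$ a \emph{plan} if it satisfies \eqref{eq_demand}, and say that it has \emph{window} $N$ if it satisfies \eqref{eq_window}. The reason for \eqref{eq_window} is that $N$ arrivals contain at most $N^{j-1}$ ordered $j$-tuples per arrival, and each tuple can be served together for at most one unit of time.

Every plan has $\mu^{[1]}\le\eta$ and $|\mu|\ge\kappa$. The \emph{solo plan}, which serves everyone alone at rate $1$, has mass $1$ and every window. So $\tau$ is nonincreasing with values in $[\kappa,1]$. Put
\[
\tau^*=\lim_{N\to\infty}\tau(N),\qquad\lambda^*=1/\tau^*.
\]
Let $N(\delta)$ be the least positive integer $N$ with $\tau(N)<\tau^*+\delta$, and let
\[
\gamma=\limsup_{\delta\downarrow0}\frac{\log N(\delta)}{\log(1/\delta)}\in[0,\infty].
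\]

\begin{lemma}\label{lem_repair}
If $\nu\in\cM$ has window $N$, then $\tau(N)\le|\nu|+\int(1-b_\nu)_+\,d\eta$.
\end{lemma}
{\bf Proof}: In each configuration keep a member of type $x$ independently with probability $\min\{1,1/b_\nu(x)\}$, and discard empty configurations. The service density becomes $\min\{b_\nu,1\}$, and neither the mass nor any $\nu^{[j]}$ increases. Now add the configurations $(x;1)$ with measure $(1-b_\nu)_+\eta$. \qed

The next result supplies prices, which play the part of the Lagrange multipliers in \cite{HLW}.

\begin{theorem}\label{thm_price}
There is a Borel function $\phi:S\to[0,1]$ with $\int\phi\,d\eta=\tau^*$ such that the \emph{slack}
\[
s(e)=1-\sum_i r_i\phi(x_i)
\]
is nonnegative $\nu$-almost everywhere, for every $\nu\in\cM$.
\end{theorem}
{\bf Proof}: See Appendix~\ref{app_price}.

For a plan $\mu$ it follows that $\int s\,d\mu=|\mu|-\tau^*$. Also, the expected occupation measure $\nu$ of any schedule over $[0,t]$ satisfies $\nu^{[j]}\le(\lambda t)^j\eta^{\otimes j}$. Hence, almost surely, every schedule has $s\ge0$ at almost all times. We give idling slack $1$.

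Finally, let $0<\eps\le1/2$ and $\lambda=(1-\eps)\lambda^*$. We write $\Wb(\eps)$ for the infimum of the mean delay over causal schedules. We write $W(\eps)$ for the infimum of those $w$ for which some causal schedule has $\Lambda(w)\le\eps$. This is the optimal $(1-\eps)$-quantile of delay.

\section{Capacity and Delay Results}
\label{sec_results}

\subsection{The Achievability Result}
\label{sec_ach}

In this subsection and in Appendix~\ref{app_run}, the positive constants $C,c$ depend only on $K$ and $R$. Elsewhere they may depend on the network, but never on $\eps$, $\delta$ or the schedule.

Let $\lambda=(1-\eps)\lambda^*$. Take plans $\mu_0,\dots,\mu_m$, $m\ge1$, where $\mu_m$ is the solo plan and the others have windows $N_0\ge\dots\ge N_{m-1}\ge1$. Take weights $\theta_\ell>0$ summing to $1$ such that $\mu=\sum_\ell\theta_\ell\mu_\ell$ satisfies
\begin{equation}\label{eq_mix}
|\mu|\le\tau^*+c_0\eps,\qquad c_0=\kappa^3/4000.
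\end{equation}
The efficient plan $\mu_0$ will carry most of the traffic. The coarser plans remove imbalances that $\mu_0$ cannot. Define
\begin{equation}\label{eq_G}
G=\sum_{\ell=1}^m\frac{\kappa^{-2\ell}N_{\ell-1}}{\theta_\ell},\qquad H=G+\frac1\eps,
\end{equation}
and, with $C_0$ a large constant,
\[
n=\lceil C_0H\log^2H\rceil,\qquad T=\Big\lceil\frac{240}{\kappa^2\eps}\Big\rceil,\qquad J=\Big\lceil\frac4\kappa\log 2T\Big\rceil.
\]

We may take each plan to be invariant under permutations. Write $|r|=\sum_ir_i$. On configurations of size $k$, disintegrate
\begin{equation}\label{eq_leader}
\frac{k\,r_1}{|r|}\,\mu(de)=\eta^{\otimes k}(dx)\,\omega_x(dr),
\end{equation}
and let $f(x)$ be the mass of $\omega_x$. This amounts to choosing a \emph{leader} in each configuration, with probability proportional to its rate, and listing it first.

Divide the arrivals into consecutive \emph{cohorts} of $n$ mobiles. When a cohort is complete, the scheduler computes a list of transmissions, called a \emph{round}. Rounds are executed in order without idling between them when one is ready. They are grouped into \emph{runs}. Each mobile $v$ of the current run has a \emph{balance} $q_v$, and its \emph{age} is the number of rounds since that of its own cohort.

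\begin{enumerate}
\item Round $0$ of a run transmits nothing, and gives each mobile of its cohort balance $2$.
\item In round $t\ge1$, call the new cohort \emph{fresh} and the earlier mobiles of the run \emph{old}. Fresh mobiles start with balance $1$. Consider every tuple $e=(v,u_2,\dots,u_k)$, $1\le k\le K$, in which $v$ is old and the $u_i$ are distinct and fresh. Let $x_e$ be its vector of types. The \emph{proposal} is to serve each such $e$ for time
\begin{equation}\label{eq_time}
w_e=\frac{q_v\,f(x_e)}{2\,(n)_{k-1}},\qquad (n)_j=n(n-1)\cdots(n-j+1),
\end{equation}
shared among rate vectors in proportion to $\omega_{x_e}$, and to subtract from each balance the service so allotted.
\item The proposal is \emph{accepted} if three conditions hold: $t\le T$; every new balance lies in $[0,\,2(1-\kappa/4)^{\mathrm{age}}]$; and the time integral of the slack over all proposals of the run is at most $n$. It is then transmitted, after which any unfinished mobiles of age $J$ are finished alone, with no change to their balances.
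\item Otherwise the round finishes alone all unfinished mobiles of the run, fresh ones included. The next cohort starts a new run.
\end{enumerate}

A mobile that has finished keeps its balance until the run ends. It is deleted from the transmissions in which it appears, which is allowed by (A2), and their durations are unchanged. Thus the unsent part of a file never exceeds its balance, and the balances of old mobiles sum to at most $8n/\kappa$. The schedule is causal. Runs depend only on types, so they are independent and identically distributed.

\begin{lemma}\label{lem_run}
If $C_0=C_0(K,R)$ is large enough, then with probability at least $1/2$ the proposals $1,\dots,T$ of a run are all accepted.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_run}.

We now bound the delay. Number the rounds consecutively across runs, and let $B(j,i)$ be the number of runs that meet rounds $j,\dots,i$. The duration of an accepted proposal is its slack plus the decrease it causes in $\sum_vq_v\phi(x_v)$. Hence
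\begin{equation}\label{eq_dur}
\text{duration of rounds }j,\dots,i\ \le\sum_{u\in\text{cohorts }j+1,\dots,i}\phi(x_u)+\frac{20n}{\kappa}B(j,i).
\end{equation}
Indeed, each run adds at most $8n/\kappa$ for balances held before round $j$ or granted in its round $0$. It adds at most $n$ each for cohort $j$, for slack and for mobiles of age $J$, since $2(1-\kappa/4)^J\le1/T$. Its last round takes at most $8n/\kappa+n$.

By Lemma~\ref{lem_run}, the number of runs meeting $kT$ given consecutive rounds is stochastically at most $1+Y_k$, where $Y_k$ is the number of fair coin tosses needed for $k$ heads. As $\E\exp(Y_1/2)<\exp(2)$, we have $\mathbb P(Y_k>6k+y)\le\exp(-k-y/2)$. Fix $i$ and sum over $k\ge1$. Outside an event of probability $\exp(-y/2)$,
\[
B(j,i)\le7+y+6(i-j)/T\qquad\text{for all }j\le i.
\]
Let $I_u$ be the interarrival time preceding mobile $u$. By Lindley's recursion and \eqref{eq_dur}, the time from the completion of cohort $i$ to the end of round $i$ is then at most
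\[
\frac{20n}{\kappa}(7+y)+\max_{j\le i}\sum_{u\in\text{cohorts }j+1,\dots,i}\Big(\phi(x_u)+\frac{\kappa\eps}2-I_u\Big).
\]
The summands are independent and identically distributed. Their mean is $\tau^*+\kappa\eps/2-\tau^*/(1-\eps)\le-\kappa\eps/2$, they are at most $2$, and their second moment is bounded. Their moment generating function is therefore at most $1$ at the point $c\eps$. By Kingman's bound \cite{Kingman}, the maximum exceeds $y/\eps$ with probability at most $\exp(-cy)$.

A mobile of cohort $i$ has left by the end of round $i+J$, and cohort $i+J$ is complete within $(J+1)n$ arrivals of that mobile. So its sojourn time exceeds $Cn(J+y)$ with probability at most $\exp(-y)$, for all $y\ge0$. This bound is uniform over mobiles, and the number of arrivals in $[0,t]$ is concentrated at $\lambda t$. Integrating over $y$, and taking $y=\log(1/\eps)$, we obtain the following theorem.

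\begin{theorem}\label{thm_ach}
For any plans and weights as above that satisfy \eqref{eq_mix},
\[
\max\{W(\eps),\Wb(\eps)\}\le C\,H\log^3H,
\]
where $H$ is given by \eqref{eq_G} and $C$ depends only on $K$ and $R$.
\end{theorem}

\subsection{Converse}

The results of this subsection hold for all schedules, including those that know the future.

\begin{theorem}\label{thm_conv}
For every $\lambda$, every schedule and every $w>0$,
\begin{equation}\label{eq_conv}
\Lambda(w)\ge\tau(2\lambda w)-1/\lambda.
\end{equation}
If $\lambda=(1-\eps)\lambda^*$ and $\eps$ is small, then the mean delay is at least $c/\eps$, and $\Lambda(w)\le\eps$ implies
\[
w\ge c\max\{N(4\eps),\,1/\eps\}.
\]
\end{theorem}

The idea is that the mobiles which are not late trace out an almost feasible solution of the LP.

{\bf Proof}: Call a mobile \emph{timely} if it arrives in $[0,t]$ and stays at most $w$. Delete all other mobiles from the configurations used. Let $\nu$ be the expected occupation measure of what remains, divided by $\lambda t$. Then $|\nu|\le(t+w)/(\lambda t)$ and $b_\nu\le1$. Moreover $\lambda t\int(1-b_\nu)\,d\eta$ is the expected number of late arrivals in $[0,t]$.

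Timely mobiles that are served together arrive within $w$ of one another. For a Borel set $\Gamma\subset S^j$, consider ordered $j$-tuples of distinct mobiles with types in $\Gamma$, the first arriving in $[0,t]$ and the others within $w$ of it. Their expected number is at most
\begin{equation}\label{eq_count}
\lambda t\,(2\lambda w)^{j-1}\eta^{\otimes j}(\Gamma).
\end{equation}
Each is served together for at most one unit of time, so $\nu$ has window $2\lambda w$. Apply Lemma~\ref{lem_repair} and let $t\to\infty$ to get \eqref{eq_conv}.

Now let $\lambda=(1-\eps)\lambda^*$, so that $1/\lambda\le\tau^*+2\eps$. If $\Lambda(w)\le\eps$, then \eqref{eq_conv} gives $N(4\eps)\le\lceil2\lambda w\rceil$. It remains to prove the two bounds of order $1/\eps$.

Let $X_t$ be the sum of $\phi$ over the arrivals in an interval of length $t$. It is compound Poisson with jumps in $[0,1]$, mean $(1-\eps)t$ and variance at least $\tau^*t/2$. By the central limit theorem there are $t_0,c>0$ such that
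\[
\mathbb P(X_t\ge t+\sqrt t)\ge c\qquad\text{whenever }t_0\le t\le\eps^{-2}.
\]
By Theorem~\ref{thm_price}, work weighted by $\phi$ is served at rate at most $1$. So on this event at least $\sqrt t$ of these arrivals are present at the end of the interval, and at least $\sqrt t-w$ are present a time $w$ later.

Taking $t=\eps^{-2}$ shows that the expected number present is at least $c/\eps$ at all large times. This gives the bound on the mean delay. Next, if $w\le1/(2\eps)$, take $t=\max\{t_0,4w^2\}$ and divide time into intervals of length $t$. We get $\Lambda(w)\ge c/(2\lambda\sqrt t)$. For small $\eps$, the inequality $\Lambda(w)\le\eps$ therefore forces $w\ge c'/\eps$. \qed

A small set of exceptional types can affect a quantile more than a mean. The next lemma gives a condition under which the mean delay obeys the same lower bound.

\begin{lemma}\label{lem_mean}
Let $\phi$ be as in Theorem~\ref{thm_price}, and fix $j\ge2$ and $\beta>0$. Suppose that for all small $\delta$ there is a Borel set $\Gamma_\delta\subset S^j$ with $\eta^{\otimes j}(\Gamma_\delta)\le C\delta^{\beta(j-1)}$, such that every configuration of slack at most $\delta$ has $j$ members whose types form a point of $\Gamma_\delta$. Then $N(\delta)\ge c\delta^{-\beta}$ for small $\delta$. For small $\eps$, every schedule at $\lambda=(1-\eps)\lambda^*$ has mean delay at least $c\eps^{-\beta}$.
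\end{lemma}
{\bf Proof}: A plan of mass below $\tau^*+\delta$ has $\int s\,d\mu<\delta$. It therefore gives mass at least $\tau^*/2$ to $\{s\le2\delta/\tau^*\}$. If its window is $N$, this mass is at most $C(N\delta^\beta)^{j-1}$, which proves the first claim.

For the second we may assume that the schedule is stable. Then $\Lambda(w)\to0$ as $w\to\infty$, so the expected number present at time $t$ is $o(t)$. Hence the expected integral of the slack over $[0,t]$ is $\eps t+o(t)$, and the expected time with slack at most $2\eps$ is at least $t/2-o(t)$. At such a time either a late mobile is in service, or $j$ timely mobiles with types in $\Gamma_{2\eps}$ are. By \eqref{eq_count},
\[
\tfrac12\le\lambda\Lambda(w)+C(w\eps^\beta)^{j-1}.
\]
For $w=c\eps^{-\beta}$ with $c$ small, this gives $\Lambda(w)\ge1/(4\lambda)$. \qed

\subsection{The Delay Exponent}

We can now state the main result.

\begin{theorem}\label{thm_main}
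Every network satisfying (A1)--(A3) has the following properties.
\begin{itemize}
\item[(i)] If $\lambda<\lambda^*$, some causal schedule is stable. If $\lambda>\lambda^*$, no schedule is stable.
\item[(ii)] If $N(\delta)=O(\delta^{-\beta})$ with $\beta>1$, then $W(\eps)$ and $\Wb(\eps)$ are $O(\eps^{-\beta}\log^3(1/\eps))$.
\item[(iii)] The delay exponent is
\[
\limsup_{\eps\downarrow0}\frac{\log W(\eps)}{\log(1/\eps)}=\max\{1,\gamma\},
\]
and it is unchanged if noncausal schedules are allowed.
\end{itemize}
\end{theorem}
{\bf Proof}: (i) For $\lambda=(1-\eps)\lambda^*$, apply Theorem~\ref{thm_ach} with $m=1$, $|\mu_0|\le\tau^*+c_0\eps/2$ and $\theta_1=c_0\eps/2$. If $\lambda<\lambda^*/2$, first add fictitious arrivals. If $\lambda>\lambda^*$, then \eqref{eq_conv} gives $\Lambda(w)\ge\tau^*-1/\lambda>0$ for all $w$.

(ii) Choose $z\ge2$ with $2\kappa^{-2}z^{1-\beta}\le1/2$. Let $\delta_\ell=c_0\eps z^\ell/2$, and let $m$ be the least index with $\delta_m\ge1$. For $\ell<m$ take a plan $\mu_\ell$ with window $N(\delta_\ell)$ and mass below $\tau^*+\delta_\ell$. Put $\theta_\ell=(2z)^{-\ell}$ for $1\le\ell\le m$, and give the remaining weight to $\mu_0$. Then $|\mu|-\tau^*\le\sum_\ell\theta_\ell\delta_\ell\le2\delta_0$, so \eqref{eq_mix} holds. Also
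\[
G\le C\delta_0^{-\beta}z^\beta\sum_{\ell\ge1}(2\kappa^{-2}z^{1-\beta})^\ell=O(\eps^{-\beta}).
\]
Now apply Theorem~\ref{thm_ach}.

(iii) The upper bound is (ii), applied with any $\beta>\max\{1,\gamma\}$. The lower bound is Theorem~\ref{thm_conv}. \qed

\section{Delays under Smooth Rates}
\label{sec_smooth}

Coupling of rates need not change the exponent. Let $S=[0,1]^d$ and let $\eta$ be uniform. A smooth positive traffic density reduces to this case by a change of coordinates. Call the network \emph{smooth} if to each $e=(x;r)\in\cE$ of size $k$ one can attach, measurably in $e$, a map $\rho^e:S^k\to[1,R]^k$ such that $\rho^e(x)=r$, the graph of $\rho^e$ lies in $\cE$, and its first and second derivatives are bounded uniformly in $e$.

An example with $d=2$ is a HetNet uplink with equal file sizes, at most one mobile per BS at a time, smooth positive path gains, and Shannon rates with interference treated as noise. The powers of the active mobiles may be chosen jointly from a compact subset of $(0,\infty)$.

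\begin{theorem}\label{thm_smooth}
A smooth network has $N(\delta)=O(\delta^{-d/2})$. In particular, if $d\le2$ then $W(\eps)$ and $\Wb(\eps)$ are both $\eps^{-1+o(1)}$, for any fixed number of stations.
\end{theorem}
{\bf Proof}: See Appendix~\ref{app_smooth}.

The same ratio $d/2$ appears in the entropic approximation of optimal transport with smooth costs \cite{CPT}.

\section{Scheduling with Beamforming}
\label{sec_beam}

Consider a downlink with a macro BS $b=0$ and pico BSs $b=1,\dots,L$. Station $b$ has $M_b$ antennas and forms at most $m_b\ge1$ beams, where $K=\sum_bm_b\ge2$. We assume $m_b<M_b$ for all $b$ if $L\ge1$, and $m_0\le M_0$ if $L=0$.

Mobiles have one antenna, and a type is $x=(\xi,h_0,\dots,h_L)$. The component $\xi$ has an arbitrary law $\eta_0$. It determines the file size $D(\xi)$ and the signal to noise ratio $g_b(\xi)$ of a full power beam aimed at the mobile from station $b$. All of these are bounded above and away from zero. The channel directions $h_b\in\mathbb C^{M_b}$ are uniform unit vectors, independent of each other and of $\xi$.

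A configuration gives each member $i$ a station $b_i$, with at most $m_b$ members at station $b$, and a beam $v_i\in\mathbb C^{M_{b_i}}$ with $\|v_i\|\le1$. Its rates are admissible if
\begin{equation}\label{eq_sinr}
1\le r_i\le\frac1{D(\xi_i)}\log\Big(1+\frac{g_{b_i}(\xi_i)\,|\ip{h_{i,b_i}}{v_i}|^2}{1+\sum_{j\ne i}g_{b_j}(\xi_i)\,|\ip{h_{i,b_j}}{v_j}|^2}\Big).
\end{equation}
This allows ABS, on-off scheduling, power control, zero forcing and any association rule. Let $\rho_b=\log(1+g_b)/D$ be the rate without interference. We assume that $\rho_b\ge2$, that is, at least twice the lowest usable rate. Then (A1)--(A3) hold.

If there were no interference, the time needed per arrival would be
\begin{equation}\label{eq_free}
\tau^\circ=\min\Big\{t:\ \int\frac{y_b}{\rho_b}\,d\eta_0\le m_bt\ \text{ for all }b,\quad y_b(\xi)\ge0,\quad\sum_by_b(\xi)=1\Big\}.
\end{equation}
This is an LP of the kind in \cite{HLW}, with no time set aside for ABS.

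For integers $0\le a_b\le m_b$ with $j=\sum_ba_b$, define
\begin{equation}\label{eq_codim}
\chi(a)=\sum_{b=0}^L\Big[\frac{a_b(a_b-1)}2+a_b(j-a_b)+(m_b-a_b)\,(j-a_b-M_b+m_b)_+\Big].
\end{equation}

\begin{theorem}\label{thm_beam}
In this network $\tau^*=\tau^\circ$, and $N(\delta)=\Theta(\delta^{-\gamma})$ with
\begin{equation}\label{eq_gamma}
\gamma=\max_{a:\ j\ge2}\frac{\chi(a)}{j-1}.
\end{equation}
Unless $L=0$ and $m_0=2$, we have $\gamma>1$ and, for small $\eps$,
\[
c\,\eps^{-\gamma}\le W(\eps),\ \Wb(\eps)\le C\,\eps^{-\gamma}\log^3(1/\eps).
\]
In the remaining case $\gamma=1$, and both delays are $\eps^{-1+o(1)}$. The lower bounds also hold for noncausal schedules.
\end{theorem}
{\bf Proof}: See Appendix~\ref{app_beam}.

The number $\chi(a)$ counts the complex equations that the channels of $j$ mobiles, $a_b$ of them at station $b$, must satisfy to be part of a full configuration without interference. The first term in \eqref{eq_codim} expresses orthogonality within a cell, and the second orthogonality between cells. The third requires mobiles of other cells to share the $M_b-m_b$ directions that station $b$ leaves unused.

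The maximum is easily found in three cases.
\begin{itemize}
\item \emph{One beam per station.} Each summand of \eqref{eq_codim} is at most $j-1$, with equality when $a_b=1$. So $\gamma=L+1$, however many antennas the stations have.
\item \emph{One station.} Here $\chi=j(j-1)/2$, so $\gamma=m_0/2$.
\item \emph{Large arrays, $M_b\ge K$.} The third term vanishes. Adding a mobile raises $\chi$ by at least $j$, while $\chi/(j-1)\le j$. So the maximum is at $a_b=m_b$, and
\begin{equation}\label{eq_large}
\gamma=K-\frac{\sum_bm_b(m_b-1)}{2(K-1)}.
\end{equation}
\end{itemize}
In general the summand for station $b$ is at most $m_b(j-1)$, and $\chi\ge j(j-1)/2$. Hence $K/2\le\gamma\le K$.

\section{Numerical Examples}
\label{sec_num}

The table evaluates \eqref{eq_gamma} for a macro on its own, and for a macro with three picos as in \cite{HLW}. The entries are exact, and no simulation is involved.

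\begin{center}
\begin{tabular}{c|c|c|c}
$L$ & macro $(m_0,M_0)$ & each pico $(m_b,M_b)$ & delay exponent\\\hline
0 & $(2,2)$ & -- & $1$\\
0 & $(3,4)$ & -- & $3/2$\\
0 & $(8,8)$ & -- & $4$\\
3 & $(1,2)$ & $(1,2)$ & $4$\\
3 & $(4,5)$ & $(1,2)$ & $7$\\
3 & $(4,8)$ & $(1,8)$ & $6$\\
3 & $(2,8)$ & $(2,8)$ & $52/7$
\end{tabular}
\end{center}

The last two rows follow from \eqref{eq_large}. In the fifth row the bound $\gamma\le K$ is attained by two mobiles at different picos. Their channels from the macro must be nearly parallel, since the macro leaves only one direction unused. These exponents describe the limit $\eps\to0$ for a fixed network, and the constants depend on the numbers of antennas and on the gains.

\section{Conclusions}
\label{sec_conc}

When rates depend on which mobiles are served together, a continuous LP still gives the capacity. Under (A1)--(A3) its rate of convergence also gives the exponent of the optimal $(1-\eps)$-quantile of delay. The mean delay has the same exponent when $\gamma\le1$, and in the beamforming model of Section~\ref{sec_beam}. In that model interference has no effect on capacity, and appears instead as a delay exponent between $K/2$ and $K$. Capacity alone can therefore be a poor guide for planning, while \eqref{eq_conv} bounds the load that can be carried at any given deadline.

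Our bounds leave a factor $\log^3(1/\eps)$ when $N(\delta)$ follows a power law with $\gamma>1$, and a factor $\eps^{-o(1)}$ when $\gamma\le1$. The schedule uses the traffic statistics, and we have not studied the cost of computing its plans. The lower bounds for beamforming concern the rates \eqref{eq_sinr}, and do not cover nonlinear precoding or channels that change during a download.

\appendices

\section{Proof of Theorem \ref{thm_price}}
\label{app_price}

The set $\Phi=\{\phi\in L^2(\eta):0\le\phi\le1\}$ is convex and weakly compact. On $\cM\times\Phi$ define
\[
\mathcal L(\nu,\phi)=|\nu|+\int\phi\,(1-b_\nu)\,d\eta=\int\phi\,d\eta+\int\Big(1-\sum_ir_i\phi(x_i)\Big)\nu(de).
\]
This is affine in each variable, weakly continuous in $\phi$, and continuous in $\nu$ for total variation. Every $\nu\in\cM$ has a finite window, so Lemma~\ref{lem_repair} gives $\max_\phi\mathcal L(\nu,\phi)\ge\tau^*$. By the minimax theorem \cite{Sion}, some $\phi\in\Phi$ has $\mathcal L(\nu,\phi)\ge\tau^*$ for all $\nu\in\cM$.

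The cone $\cM$ is closed under restriction to Borel sets. Scaling the restriction of $\nu$ to $\{s<0\}$ therefore shows that $\nu\{s<0\}=0$. Taking $\nu=0$ gives $\int\phi\,d\eta\ge\tau^*$. Finally, every plan has $|\mu|=\int\phi\,d\eta+\int s\,d\mu\ge\int\phi\,d\eta$, so equality holds. \qed

\section{Proof of Lemma \ref{lem_run}}
\label{app_run}

Write $N=N_0$, and note that $N\le G$. The plan $\mu$ is symmetric, has window $N$, and satisfies $\mu^{[1]}\le\eta$. So \eqref{eq_leader} gives, almost everywhere,
\begin{equation}\label{eq_marg}
\text{the integral of $f$ over all but any $j\ge1$ of its arguments is at most }N^{j-1}.
\end{equation}
Let $\cF_t$ be generated by the types of cohorts $0,\dots,t$ of the run. Let $\Omega_t\in\cF_t$ be the event that proposals $1,\dots,t$ are accepted. For functions on $S$, norms and inner products refer to $\eta$, and $\eta(h)=\int h\,d\eta$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

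\subsection{Mean dynamics}

Let $P(x,y)$ be the density with respect to $\eta\otimes\eta$ of the measure
\[
\int\sum_{i\ne j}\frac{r_ir_j}{|r|}\,\delta_{(x_i,x_j)}\,\mu(de).
\]
Let $\alpha$ be the density with respect to $\eta$ of $\int\sum_i(r_i^2/|r|)\,\delta_{x_i}\,\mu(de)$. Using \eqref{eq_demand}, \eqref{eq_window} and $r_i/|r|\ge\kappa$, we can choose versions such that $P$ is symmetric and, everywhere,
\[
0\le P\le RN,\qquad\alpha(x)+\int P(x,y)\,\eta(dy)=1,\qquad\alpha\ge\kappa.
\]
Write $P$ also for the integral operator, and put $P_y=P(\cdot,y)$. Define $Ah=\alpha h+Ph$ and $U=\mathrm{Id}-A/2$. Then $A$ is self-adjoint, $A1=1$, and
\[
\ip h{Ah}=\int\frac{(\sum_ir_ih(x_i))^2}{|r|}\,\mu(de)\in[0,\|h\|_2^2].
\]

On $\Omega_{t-1}$ let $Q_t(h)=n^{-1}\sum_vq_vh(x_v)$, using the balances that proposal $t$ would produce. Define $Q_0$ from the balances of round $0$. Proposal $t$ allots to an old mobile $v$ service $q_v\hat\alpha_v/2$, where $\hat\alpha_v$ does not depend on $q_v$. Write $\sigma_u$ for the service it allots to a fresh mobile $u$. From \eqref{eq_leader} and \eqref{eq_time}, on $\Omega_{t-1}$,
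\begin{equation}\label{eq_means}
\E[\hat\alpha_v\mid\cF_{t-1}]=\alpha(x_v),\qquad\E[\sigma_u\mid\cF_{t-1},x_u]=\tfrac12Q_{t-1}(P_{x_u}).
\end{equation}
Consequently $\E[Q_t(h)\mid\cF_{t-1}]=Q_{t-1}(Uh)+\eta(h)$ for bounded $h$. Define the martingale differences
\[
X_0(h)=Q_0(h)-2\eta(h),\qquad X_t(h)=1_{\Omega_{t-1}}\big(Q_t(h)-Q_{t-1}(Uh)-\eta(h)\big).
\]
Since $\eta(Uh)=\eta(h)/2$, on $\Omega_t$ we have
\begin{equation}\label{eq_unroll}
Q_t(h)-2\eta(h)=\sum_{i=0}^tX_i(U^{t-i}h).
\end{equation}

\subsection{Decay of an imbalance}

We claim that, for every $y\in S$,
\begin{equation}\label{eq_green}
\sum_{i\ge0}\|U^iP_y\|_2^2\le CG,\qquad\sum_{i\ge0}\|U^iP_y\|_\infty^2\le CNG.
\end{equation}
Define $A_\ell,\alpha_\ell,P_\ell$ from $\mu_\ell$ in the same way as above. Then $A=\sum_\ell\theta_\ell A_\ell$. Also $A_m=\mathrm{Id}$ and $P_m=0$, so $A$ is invertible.

Put $h_0=P_y$, and for $1\le\ell\le m$ put $g_\ell=h_{\ell-1}/\alpha_\ell$ and $h_\ell=P_\ell g_\ell$. By induction, $\|h_\ell\|_1\le\kappa^{-\ell}$ and $\|h_\ell\|_\infty\le RN_\ell\kappa^{-\ell}$ for $\ell<m$. Hence $\|g_\ell\|_2^2\le RN_{\ell-1}\kappa^{-2\ell}$. Since $A_\ell g_\ell=h_{\ell-1}+h_\ell$ and $h_m=0$,
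\[
P_y=\sum_{\ell=1}^m(-1)^{\ell-1}A_\ell g_\ell.
\]
Each $A_\ell$ has spectrum in $[0,1]$. So for any $\psi\in L^2(\eta)$, two applications of Cauchy--Schwarz give
\[
|\ip{P_y}\psi|\le\sum_{\ell=1}^m\|g_\ell\|_2\,\ip\psi{A_\ell\psi}^{1/2}\le(RG)^{1/2}\ip\psi{A\psi}^{1/2}.
\]
Taking $\psi=A^{-1}P_y$ yields $\ip{P_y}{A^{-1}P_y}\le RG$. The first claim follows, because $\sum_iU^{2i}=(A-A^2/4)^{-1}\le\frac43A^{-1}$.

Next, $\|P_x\|_2^2\le RN$ for every $x$, so
\[
\|Uh\|_\infty\le(1-\kappa/2)\|h\|_\infty+\sqrt{RN}\,\|h\|_2.
\]
Iterating, the $\ell^2$ norm of the sequence $(\|U^iP_y\|_\infty)_{i\ge0}$ is at most $(2/\kappa)(RN+C\sqrt{NG})$. As $N\le G$, this proves the second claim.

\subsection{Degrees}

Let $p=\lceil\log(4(T+2)^2n)\rceil$. Then $p^2G/n\le C(1+\log C_0)^2/C_0$, which is as small as we wish for large $C_0$. In particular we may assume $2pN\le n$ and $n\ge2K$.

Fix a round $t\le T$. For an old mobile $v$ let $\qb_v=2(1-\kappa/4)^{\mathrm{age}}$, with the age taken at round $t-1$. These numbers are deterministic, they sum to at most $8n/\kappa$, and $0\le q_v\le\qb_v$ on $\Omega_{t-1}$.

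Adjoin an independent copy of the fresh cohort. Let $V$ be the resulting set of $2n$ mobiles, and put $\qb_u=1$ for $u\in V$. For each tuple $e$ with an old leader $v$ and $k-1$ distinct partners in $V$, put $\wb_e=\qb_vf(x_e)/(n)_{k-1}$. For a set $D$ of mobiles, put $\deg(D)=\sum_{e\supseteq D}\wb_e$. We claim that for any mobile $a$, old or in $V$, and any $u\in V\setminus\{a\}$,
\begin{equation}\label{eq_deg}
\|\deg(a)\|_{2p}\le C\qb_a,\qquad\|\deg(a,u)\|_{2p}\le C\qb_aN/n.
\end{equation}

Let $D$ be $\{a\}$ or $\{a,u\}$, and expand $\deg(D)^{2p}$ as a sum over tuples $e_1,\dots,e_{2p}$ containing $D$. Given $e_1,\dots,e_{i-1}$, call a mobile \emph{exposed} if it lies in one of them or in $D$. There are at most $2Kp$ exposed mobiles. If $e_i$ has $j$ exposed members, then by \eqref{eq_marg} the conditional mean of $f(x_{e_i})$, given the exposed types, is at most $N^{j-1}$.

The coefficients $\qb_v/(n)_{k-1}$ of all such $e_i$ sum to at most $C\qb_a\,p^{j-|D|}n^{1-j}$. Indeed, an exposed member outside $D$ can be chosen in $O(p)$ ways and an unexposed partner in at most $2n$ ways. An unexposed leader contributes $\sum_v\qb_v\le8n/\kappa$, and an exposed leader contributes its own $\qb_v\le2$. Summing over $j\ge|D|$ and using $pN\le n$, the tuple $e_i$ contributes a factor at most $C\qb_a(N/n)^{|D|-1}$. Removing $e_{2p},\dots,e_1$ in turn proves \eqref{eq_deg}.

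The same expansion, with single mobiles in place of tuples, gives
\begin{equation}\label{eq_sq}
\Big\|\sum_a\qb_ah(x_a)^2\Big\|_p\le C\big(n\|h\|_2^2+p\|h\|_\infty^2\big).
\end{equation}

The maximum of at most $\exp(p)$ variables has $L^{2p}$ norm at most twice the largest of their norms. Let $\Delta=\max_a\deg(a)/\qb_a$. Since $\sum_u\deg(a,u)^2\le K\deg(a)\max_u\deg(a,u)$, it follows from \eqref{eq_deg} that
\begin{equation}\label{eq_max}
\|\Delta\|_{2p}\le C,\qquad\Big\|\sum_{u\in V\setminus\{a\}}\deg(a,u)^2\Big\|_p\le C\qb_a^2N/n.
\end{equation}

\subsection{Fluctuations in one round}

We use the moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM}. Let $Z$ be a function of independent variables, and let $Z^{(u)}$ be its value when the $u$th is replaced by an independent copy. Then for $p\ge2$,
\[
\|Z-\E Z\|_p\le C\sqrt p\,\Big\|\Big(\sum_u(Z-Z^{(u)})^2\Big)^{1/2}\Big\|_p.
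\]
We apply this to the fresh types, conditionally on $\cF_{t-1}$ and on the event $\Omega_{t-1}$, and then take expectations of $p$th powers. Suppose $Z=\sum_ez_e$ is a sum over the tuples of the proposal, where $z_e$ depends on the fresh types only through $x_e$. Extend $z_e$ by the same formula to tuples with partners in $V$. Then
\begin{equation}\label{eq_es}
\sum_u(Z-Z^{(u)})^2\le2\sum_{u\in V}\Big(\sum_{e\ni u}|z_e|\Big)^2.
\end{equation}

For $Z=\hat\alpha_v$, only tuples led by $v$ contribute, and $|z_e|\le R\wb_e/\qb_v$. For $Z=\sigma_u$ we also condition on $x_u$, so that $u$ is omitted from the outer sums in \eqref{eq_es}. Only tuples containing $u$ contribute, and $|z_e|\le R\wb_e$. So \eqref{eq_means} and \eqref{eq_max} give
\begin{equation}\label{eq_local}
\big\|1_{\Omega_{t-1}}(\hat\alpha_v-\alpha(x_v))\big\|_p+\big\|1_{\Omega_{t-1}}\big(\sigma_u-\tfrac12Q_{t-1}(P_{x_u})\big)\big\|_p\le C\sqrt{pN/n}.
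\end{equation}

Now fix a bounded function $h$. Let $Z$ be the total service in the proposal, with the service of mobile $a$ weighted by $h(x_a)$. Then $|z_e|\le R\wb_e\sum_{a\in e}|h(x_a)|$. By Cauchy--Schwarz,
\[
\sum_{u\in V}\Big(\sum_{e\ni u}|z_e|\Big)^2\le C\Delta\sum_e\wb_e\sum_{a\in e}h(x_a)^2\le C\Delta^2\sum_a\qb_ah(x_a)^2.
\]
On $\Omega_{t-1}$, the variable $nX_t(h)$ is $\sum_{u\text{ fresh}}h(x_u)-Z$ minus its conditional mean. Apply the moment inequality to both terms, and use H\"older's inequality with \eqref{eq_sq} and \eqref{eq_max}. This gives
\begin{equation}\label{eq_noise}
\|X_t(h)\|_p^2\le Cp\Big(\frac{\|h\|_2^2}n+\frac{p\|h\|_\infty^2}{n^2}\Big).
\end{equation}
The bound also holds for $t=0$, where there is only a sum of independent terms.

\subsection{Completion of the proof}

Martingale differences satisfy $\|\sum_iX_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$ for $p\ge2$ \cite{Rio}. Combining this with \eqref{eq_unroll}, \eqref{eq_green} and \eqref{eq_noise}, for every $y\in S$ and $1\le t\le T$,
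\begin{equation}\label{eq_global}
\big\|1_{\Omega_{t-1}}\big(Q_{t-1}(P_y)-2(1-\alpha(y))\big)\big\|_p^2\le\frac{Cp^2G}n\Big(1+\frac{pN}n\Big)\le\frac{Cp^2G}n.
\end{equation}
The type of a mobile $u$ that is fresh in round $t$ is independent of $\cF_{t-1}$. So \eqref{eq_global} also holds with $y=x_u$.

For large $C_0$, each of the three deviations in \eqref{eq_local} and \eqref{eq_global} has $L^p$ norm at most $\kappa/6$. By Markov's inequality, each exceeds $\kappa/2$ in absolute value with probability at most $\exp(-p)$. There are at most $(T+2)^2n$ such deviations in the run. So with probability at least $3/4$ none exceeds $\kappa/2$. In that case every proposal $t\le T$ that is reached has
\[
\kappa/2\le\hat\alpha_v\le3/2,\qquad0\le\sigma_u\le(1-\kappa)+\kappa/4+\kappa/2\le1.
\]
Old balances are then multiplied by a factor in $[0,1-\kappa/4]$, and fresh balances end in $[0,1]$. So the condition on balances holds.

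It remains to check the slack, which is nonnegative almost surely. On $\Omega_{t-1}$ we have $q_v\le\qb_v$. Since $s$ is symmetric, the expected slack of proposal $t$ on that event is at most
\[
\tfrac12\sum_{v\text{ old}}\qb_v\int s\,d\mu\le4nc_0\eps/\kappa.
\]
As $T\eps\le241/\kappa^2$, the expected total over $T$ rounds is at most $n/4$. The total therefore exceeds $n$ with probability at most $1/4$. \qed

\section{Proof of Theorem \ref{thm_smooth}}
\label{app_smooth}

Let $\zeta>0$ be small, and take a plan $\mu$ with $|\mu|\le\tau^*+\zeta^2$. Move each member of a configuration $e=(x;r)$ independently, by adding a uniform vector in $[-\zeta,\zeta]^d$ and reflecting into the cube. Call the new position $x_i'$, and put $D_i=x_i'-x_i$. This transition preserves $\eta$ and has density at most $\zeta^{-d}$. Also $\E D_i=0$ unless $x_i$ is within $\zeta$ of the boundary. Since $\mu^{[1]}\le\eta$, the configurations with a member that close have mass $O(\zeta)$.

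Give the new configuration $(x';\rho^e(x'))$ the weight
\[
\Pi=\prod_i\big(1-\nabla_i\log\rho_i^e(x)\cdot D_i\big)\in[0,2],
\]
and let $\nu$ be the resulting measure on $\cE$. Then $|\nu|=|\mu|+O(\zeta^2)$. The weight cancels the first order effect of $D_i$ on member $i$:
\[
\Pi\,\rho_i^e(x')=r_i\Big(1+\sum_{j\ne i}u_{ij}\cdot D_j+O(\zeta^2)\Big),
\]
with bounded vectors $u_{ij}$ that depend only on $e$. Averaging over the $D_j$ with $j\ne i$ removes the linear terms, except on the configurations of mass $O(\zeta)$, where they are $O(\zeta)$. Hence $\|b_\nu-1\|_1=O(\zeta^2)$.

To bound $\nu^{[j]}$, use $\mu^{[1]}\le\eta$ for one member and the density bound for the other $j-1$. This gives $\nu^{[j]}\le2(K\zeta^{-d})^{j-1}\eta^{\otimes j}$. By Lemma~\ref{lem_repair}, $\tau(2K\zeta^{-d})\le\tau^*+O(\zeta^2)$, which is the first claim. The second follows from Theorem~\ref{thm_conv} and Theorem~\ref{thm_main}(ii). \qed

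\section{Proof of Theorem \ref{thm_beam}}
\label{app_beam}

In this appendix $\gamma$ denotes the right side of \eqref{eq_gamma}.

\subsection{Prices}

The minimum in \eqref{eq_free} is attained, by weak compactness. Fix a minimizer $(y_b)$. By the minimax theorem there are $\pi_b\ge0$ with $\sum_bm_b\pi_b=1$ such that
\[
\phi=\min_b\pi_b/\rho_b\quad\text{satisfies}\quad\int\phi\,d\eta_0=\tau^\circ.
\]
As $\tau^\circ>0$, every $\pi_b$ is positive. By complementary slackness, $\int(y_b/\rho_b)\,d\eta_0=m_b\tau^\circ$ for every $b$. With this $\phi$, every configuration has
\begin{equation}\label{eq_slack}
s(e)\ge\sum_b\pi_b\Big(m_b-\sum_{i:\,b_i=b}\frac{r_i}{\rho_b(\xi_i)}\Big)\ge0.
\end{equation}
Integrating against a plan gives $\tau^*\ge\tau^\circ$.

\subsection{Channels without interference}

Number the beams $1,\dots,K$, with beam $i$ at station $b_i$. Let $Y$ be the product of the unit spheres of the spaces $\mathbb C^{M_b}$, and put
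\[
Z=\{(h_1,\dots,h_K)\in Y^K:\ \ip{h_{j,b_i}}{h_{i,b_i}}=0\ \text{ for all }i\ne j\}.
\]
At station $b$, the condition says that the $m_b$ served directions are orthonormal and that the other $K-m_b$ lie in their orthogonal complement. Thus $Z$ is built from complex Stiefel manifolds and odd dimensional spheres by taking bundles and products. It is a compact, connected, real analytic manifold, and it is an algebraic set.

Let $I$ be a set of $j$ beams, $a_b$ of them at station $b$, and let $Z_I\subset Y^j$ be the projection of $Z$. At station $b$, a point of $Z_I$ is characterized by three conditions:
\begin{itemize}
\item its $a_b$ served directions are orthonormal;
\item the other $j-a_b$ directions are orthogonal to them;
\item those other directions span at most $M_b-m_b$ dimensions.
\end{itemize}
Complex $(M_b-a_b)\times(j-a_b)$ matrices of rank at most $M_b-m_b$ have complex codimension $(m_b-a_b)(j-a_b-M_b+m_b)_+$, and this condition is invariant under scaling the columns. Hence $Z_I$ has real codimension $2\chi(a)$ in $Y^j$.

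\subsection{A plan}

The largest rank of the projection $Z\to Y^j$ is $\dim Z_I$. By analyticity and connectedness it is attained on a dense open set. Choose a point of $Z$ at which it is attained for every $I$, and draw $z$ uniformly from a small neighbourhood of that point in $Z$. By the constant rank theorem, $(z_i)_{i\in I}$ falls in any given ball of radius $O(\sqrt\delta)$ with probability $O(\delta^{\dim Z_I/2})$.

Replace each $z_i$ independently by a uniform point of $Y$ within distance $\sqrt\delta$ of it. The coordinates in $I$ now have joint density $O(\delta^{-\chi(a)})$. Finally apply one Haar distributed element of $\prod_bU(M_b)$ to all $K$ coordinates, and call the result $(h_1,\dots,h_K)$. The density bounds are preserved, each $h_i$ is uniform on $Y$, and $|\ip{h_{j,b_i}}{h_{i,b_i}}|^2=O(\delta)$ for $i\ne j$.

Draw the $\xi_i$ independently of each other and of the directions, giving $\xi_i$ the bounded probability density $y_b/(m_b\tau^\circ\rho_b)$, $b=b_i$, with respect to $\eta_0$. Use the beams $v_i=h_{i,b_i}$. By \eqref{eq_sinr}, the rates $r_i=(1-C_1\delta)\rho_{b_i}(\xi_i)$ are admissible for a suitable constant $C_1$ and small $\delta$.

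Let $\mu$ be the law of this configuration multiplied by $\tau^\circ/(1-C_1\delta)$. Its service density is $\sum_by_b=1$, so it is a plan. Since $\chi(a)\le\gamma(j-1)$, it has window $O(\delta^{-\gamma})$. Therefore $\tau^*=\tau^\circ$ and $N(\delta)=O(\delta^{-\gamma})$. In particular, $\phi$ has the properties stated in Theorem~\ref{thm_price}.

\subsection{The lower bound}

Suppose that $s(e)\le\delta$, with $\delta$ small. As all $\pi_b$ are positive, \eqref{eq_slack} shows that all $K$ beams are in use and that $r_i\ge(1-C\delta)\rho_{b_i}(\xi_i)$ for each $i$. The gains are bounded above and below, so \eqref{eq_sinr} gives
\[
|\ip{h_{i,b_i}}{v_i}|^2\ge1-C\delta,\qquad|\ip{h_{j,b_i}}{v_i}|^2\le C\delta\quad(j\ne i).
\]
Thus $v_i$ is within $O(\sqrt\delta)$ of $h_{i,b_i}$ up to a phase, and $|\ip{h_{j,b_i}}{h_{i,b_i}}|=O(\sqrt\delta)$. At each station, apply Gram--Schmidt to the served directions, project the other directions onto the orthogonal complement, and normalize. This moves the directions by $O(\sqrt\delta)$ and produces a point of $Z$.

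Choose $I$ attaining the maximum in \eqref{eq_gamma}. We have shown that the directions of the members using the beams in $I$ lie within $O(\sqrt\delta)$ of $Z_I$. The set $Z_I$ is compact and semialgebraic. Such a set can be covered by $O(\zeta^{-\dim Z_I})$ balls of radius $\zeta$ \cite[Chapter 5]{YC}. So the neighbourhood in question has probability $O(\delta^{\chi(a)})=O(\delta^{\gamma(j-1)})$.

Lemma~\ref{lem_mean} now applies with $\beta=\gamma$. It gives $N(\delta)\ge c\delta^{-\gamma}$ and the lower bound on the mean delay. Theorem~\ref{thm_conv} gives the lower bound on the quantile, and Theorem~\ref{thm_main}(ii) gives the upper bounds. Finally, $\gamma=m_0/2$ if $L=0$. If $L\ge1$, two beams at different stations have $\chi\ge2$, so $\gamma\ge2$. Hence $\gamma=1$ only when $L=0$ and $m_0=2$. \qed

\begin{thebibliography}{99}

\bibitem{HLW} S. V. Hanly, C. Liu and P. Whiting, ``Capacity and stable scheduling in heterogeneous wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 33, 2015; arXiv:1408.1764.

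\bibitem{BBP} T. Bonald, S. Borst and A. Prouti\`ere, ``Inter-cell coordination in wireless data networks,'' \emph{Eur. Trans. Telecommun.}, vol. 17, 2006.

\bibitem{Stolyar} A. L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.

\bibitem{Xie} R. Xie, Z. Scully, R. Righter and I. Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735, 2026.

\bibitem{Mathieu} F. Mathieu, ``Online stochastic matchings: Stability on hypergraphs,'' arXiv:2607.18935, 2026.

\bibitem{VTL} P. Viswanath, D. N. C. Tse and R. Laroia, ``Opportunistic beamforming using dumb antennas,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.

\bibitem{YG} T. Yoo and A. Goldsmith, ``On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 24, 2006.

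\bibitem{HL} K. Huang and V. K. N. Lau, ``Stability and delay of zero-forcing SDMA with limited feedback,'' arXiv:0902.0337, 2009.

\bibitem{KWG} J. C. Koo, W. Wu and J. T. Gill III, ``Delay-rate tradeoff for ergodic interference alignment in the Gaussian case,'' in \emph{Proc. Allerton Conf.}, 2010.

\bibitem{AAGK} R. Anderson, I. Ashlagi, D. Gamarnik and Y. Kanoria, ``Efficient dynamic barter exchange,'' \emph{Oper. Res.}, vol. 65, pp. 1446--1459, 2017.

\bibitem{Kanoria} Y. Kanoria, ``Dynamic spatial matching,'' arXiv:2105.07329, 2021.

\bibitem{Kanoria26} Y. Kanoria, ``Near-clairvoyant dynamic two-sided matching on the line,'' arXiv:2611.39087, 2026.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol. 194, 2021.

\bibitem{KM} J. Korman and R. J. McCann, ``Optimal transportation with capacity constraints,'' \emph{Trans. Amer. Math. Soc.}, vol. 367, 2015.

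\bibitem{Kingman} J. F. C. Kingman, ``Inequalities in the theory of queues,'' \emph{J. Roy. Statist. Soc. B}, vol. 32, 1970.

\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini, ``Convergence rate of general entropic optimal transport costs,'' \emph{Calc. Var. Partial Differential Equations}, vol. 62, 2023.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.

\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, vol. 33, 2005.

\bibitem{Rio} E. Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{J. Theoret. Probab.}, vol. 22, 2009.

\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math., vol. 1834, Springer, 2004.

\end{thebibliography}

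\end{document}
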